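# Near-optimal two-stage testing of arbitrary unions and intersections of hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypotheses of no mediation and of no replication are unions and intersections of simpler component hypotheses. For disjoint unions of two components, Djordjilović, Hemerik and Thoresen (2019) argued that an adaptive screening threshold is nearly optimal among ScreenMin thresholds. We extend this threshold to every finite family of unions and intersections, with arbitrary overlap, and compare it with all procedures. The extension counts the components that are pivotal for a rejection. For independent $p$-values it controls the familywise error rate (FWER) in finite samples. Suppose further that each false hypothesis is refuted by at most $\ell$ false components, that at most $s$ components are false, where $s\ge2\ell$, and that the non-null $p$-values share a nonincreasing density. We show that the threshold is then minimax optimal, without knowledge of $s$, up to a factor depending only on $\ell$ and the required power. The optimal level $c_s$ is determined by linear programs. For normal test statistics, the signal-to-noise ratio needed for discovery is $\sqrt{2\log(1/c_s)}$, up to an additive constant that does not otherwise depend on the family. For pure union hypotheses, a variant remains valid and near-optimal under arbitrary dependence within independent blocks, provided that no hypothesis has two components in one block.

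## 1 Introduction

In exploratory mediation analysis, a variable $M_i$ is a potential mediator if it is associated both with an exposure and with an outcome. Its null hypothesis is therefore a union $H_{i1}\cup H_{i2}$, for which $\max(p_{i1},p_{i2})$ is a valid but usually very conservative $p$-value. The ScreenMin procedure (Djordjilović et al., 2019) reduces the multiplicity by testing only the hypotheses in a selected set, here written $S(c)=\{i:\min(p_{i1},p_{i2})<c\}$.

Djordjilović, Hemerik and Thoresen (2019) asked how $c$ should be chosen. They approximated the problem of maximizing power under FWER control and arrived at the equation $c\,\mathrm E|S(c)|=\alpha$. Its empirical version selects the largest $c$ with

$$c\,|S(c)|\le\alpha, \tag{1}$$

which is the AdaFilter threshold of Wang et al. (2022). This leaves two questions. First, the comparison involves only ScreenMin thresholds, and a procedure based on weights, likelihood ratios or sums of test statistics might do much better. Second, the argument is tied to disjoint pairs. With several exposures or outcomes, or with mediators that affect each other, one component enters many hypotheses and one hypothesis can be false in many ways. It is then unclear what $|S(c)|$ should count.

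In this work, we answer both questions for all families obtained from finitely many components by unions and intersections. We replace $|S(c)|$ by the largest number of components that are *pivotal* at some subset of the small $p$-values. Under independence, the resulting procedure controls the FWER (Theorem 1). Our main result, Theorem 2, concerns worst-case power over configurations with at most $s\ge2\ell$ false components, when $\ell$ components suffice to refute a hypothesis and the non-null $p$-values share a nonincreasing density. It shows that no procedure can work at a level larger than ours by more than a constant factor, even if it knows $s$ and that density. Beyond $\ell$, the constant does not depend on the number of hypotheses or on how they overlap. For normal statistics this gives one formula for the required signal strength in all these problems (Corollary 1). Theorem 3 treats union hypotheses under dependence within blocks.

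The closest earlier procedures are AdaFilter, its Šidák refinement (Tran, 2026), and the cross-screening methods of Bogomolov and Heller (2018) and Sampson et al. (2018). They test partial conjunction hypotheses (Benjamini and Heller, 2008) whose components are disjoint across features. Liu and Lin (2026) propose a nearly minimax method for the composite nulls of mediation, replication and pleiotropy analysis. Shi and Li (2022) and Kundu et al. (2026) give asymptotic tests for mediators that affect each other. Lower bounds for planted structures against pure noise appear in Arias-Castro et al. (2008) and Addario-Berry et al. (2010). We are not aware of matching bounds for arbitrary families of composite nulls.

Several tools are borrowed. Pivotal coordinates come from percolation theory (Russo, 1981). Our linear program is the one behind the fractional expectation threshold (Talagrand, 2010; Frankston et al., 2021), and its dual is used in a second moment calculation related to that of Mossel et al. (2022). The proof of Proposition 2 adapts the moment method for upper tails of Janson et al. (2004).

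## 2 Notation and setup

Let $E$ be a finite set of *links*. Each link $e$ has a component hypothesis $H_e$ and a $p$-value $p_e$. Let $T\subseteq E$ be the unknown set of links whose hypotheses are false. The other links are called *null*, and we always assume that they satisfy $\Pr(p_e\le u)\le u$ for all $u\in[0,1]$.

The hypotheses of interest are

$$H_i=\bigcap_{W\in\mathcal W_i}\ \bigcup_{e\in W}H_e,\qquad i\in I,$$

where $I$ is finite and nonempty, and each $\mathcal W_i$ is a nonempty family of nonempty subsets of $E$, called *witnesses*. Any finite combination of unions and intersections can be written in this way. We denote by $\ell$ the largest size of a witness. For $A\subseteq E$, let

$$R(A)=\{i\in I: W\subseteq A\text{ for some }W\in\mathcal W_i\}.$$

The false hypotheses are those in $R(T)$. The FWER is the probability of rejecting some $H_i$ with $i\notin R(T)$, and is to be controlled at $\alpha\in(0,1)$. Finally, let $\Omega(c)=\{e:p_e<c\}$.

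**Example 1.** Consider $a$ exposures, $m$ mediators and $b$ outcomes, with a link for each exposure–mediator and each mediator–outcome pair. A witness consists of one link of each kind at the same mediator, so $\ell=2$. We may test one hypothesis per exposure–mediator–outcome triple, one per mediator, or the single hypothesis that there is no mediation at all. The ScreenMin problem is the case $a=b=1$ with one hypothesis per mediator. □

**Example 2.** Consider $m$ features in $n$ studies. The hypothesis that feature $i$ has an effect in fewer than $r$ studies, $2\le r\le n$, has as witnesses all $r$-subsets of its $n$ links. □

**Example 3.** Let the links be the possible edges of a network. The witnesses for $M_i$ can be taken to be the directed paths from the exposure to the outcome that pass through $M_i$ and have at most $\ell$ edges. Witnesses then overlap both within and between hypotheses. □

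## 3 Finite sample FWER

A link is *pivotal* at $B\subseteq E$ if adding it to $B$ refutes a new hypothesis. Put

$$\partial B=\{e\in E\setminus B: R(B\cup\{e\})\ne R(B)\},\qquad N(A)=\max_{B\subseteq A}|\partial B|.$$

The maximum over $B$ reflects the fact that we do not know which small $p$-values are real signals.

**Procedure 1.** *Compute*

$$\hat c=\max\{c\in[0,\alpha]: c\,N(\Omega(c))\le\alpha\},$$

*and reject $H_i$ for all $i\in R(\Omega(\hat c))$.*

The maximum exists because $c\,N(\Omega(c))$ is nondecreasing and left-continuous. Since $N\le|E|$, we have $\hat c\ge\alpha/|E|$.

For disjoint pairs, $N(\Omega(c))=|S(c)|$, and we recover (1). In Example 2, $N(\Omega(c))$ is $n-r+1$ times the number of features with at least $r-1$ $p$-values below $c$, and we recover the AdaFilter Bonferroni procedure. In Example 1 with one hypothesis per mediator,

$$N(A)=\sum_{i=1}^m\max\big\{b\,\mathbf 1[A\text{ has a link into }M_i],\ a\,\mathbf 1[A\text{ has a link out of }M_i]\big\}.$$

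**Theorem 1.** *Suppose that the null $p$-values are mutually independent, and jointly independent of the non-null $p$-values. Then Procedure 1 controls the FWER at level $\alpha$, for every family of hypotheses and every $T$.*

The proof is in Section A.1. It reveals the null $p$-values one at a time, and uses the fact that the first error must be caused by a pivotal link.

## 4 Oracle threshold for selection

Suppose that the false links are those in $B$. A threshold rule can then make an error only if the null links below the threshold contain a member of

$$\mathcal G_B=\{W\setminus B: W\in\mathcal W_i,\ i\notin R(B)\}.$$

Summing probabilities over $\mathcal G_B$ can be wasteful when its members overlap, so we allow a weighted union bound. A *cover* of $\mathcal G_B$ is a function $g\ge0$ on the nonempty subsets of members of $\mathcal G_B$, extended by zero to other sets, such that $\sum_{D\subseteq G}g(D)\ge1$ for every $G\in\mathcal G_B$. Define

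$$\Lambda_B(c)=\min_{g\text{ a cover}}\ \sum_D g(D)\,c^{|D|}. \tag{2}$$

By linear programming duality,

$$\Lambda_B(c)=\max\Big\{\sum_{G\in\mathcal G_B}\nu(G):\ \nu\ge0,\ \sum_{G\supseteq D}\nu(G)\le c^{|D|}\text{ for all }D\neq\emptyset\Big\}. \tag{3}$$

For an integer $s\ge\ell$, the *oracle threshold* is

$$c_s=\max\{c\in(0,1]:\Lambda_B(c)\le\alpha\text{ for all }B\text{ with }|B|\le s\}.$$

It is nonincreasing in $s$. If $|T|\le s$ and the null $p$-values are independent, rejecting $R(\Omega(c_s))$ controls the FWER. Indeed, take an optimal cover $g$ of $\mathcal G_T$. An error implies $\sum_Dg(D)\mathbf 1[D\subseteq\Omega(c_s)]\ge1$, and this sum has expectation at most $\alpha$.

**Lemma 1.**

1. *We have $\Lambda_B(c)\ge c\,|\partial B|$, and $\Lambda_B(xc)\le x\Lambda_B(c)$ for $x\in(0,1]$.*
2. *For $s\ge\ell$, we have $c_s\le\alpha$, and $\Lambda_B(c_s)=\alpha$ for some $B$ with $|B|\le s$.*
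3. *For $s\ge2\ell$, we have $c_{s-\ell}\le Kc_{2s}$, where $K=11^{\ell-1}$.*

The proof is in Section A.2.

We now show that the oracle threshold limits every procedure. Let $F$ be a distribution function on $[0,1]$ with a nonincreasing density, and set $F(u)=1$ for $u\ge1$. Under $\Pr_T$, let all $p$-values be independent, with distribution $F$ on $T$ and uniform elsewhere. We call a procedure *$s$-valid* if its FWER under $\Pr_T$ is at most $\alpha$ whenever $|T|\le s$. It may be randomized and may depend on $s$ and $F$. Its worst-case power is

$$\mathrm{Pow}_s=\min_{|T|\le s}\ \min_{i\in R(T)}\Pr\nolimits_T(H_i\text{ is rejected}).$$

**Proposition 1.** *Let $s\ge2\ell$ and $\varepsilon\in(0,1)$. Every $s$-valid procedure satisfies*

$$\mathrm{Pow}_s\le\alpha+\varepsilon+\ell\,F\big(2\ell c_{s-\ell}/\varepsilon^2\big).$$

See Section A.3 for the proof. A solution of (3) describes how to add a few false links to $B$ so that they refute a new hypothesis and yet are statistically hidden among the null links.

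## 5 Optimality of the adaptive threshold

The oracle threshold requires a bound on $|T|$, whereas Procedure 1 is valid for every $T$. The following result shows that little is lost.

**Proposition 2.** *Let $s\ge\ell$ and $|T|\le s$, and suppose that the null $p$-values are mutually independent. Then, for $0<x\le1/4$,*

$$\Pr(\hat c<x\,c_{2s})\le(4x)^s.$$

For instance, $\hat c\ge c_{2s}/8$ with probability at least $1-2^{-s}$, whatever the family of hypotheses. The proof is in Section A.4. The difficulty is that the set $B$ attaining $N(\Omega(c))$ is chosen after seeing the data, and that $|\partial B|$ is not monotone in $B$. We show that a set with too many pivotal links must contain a chain of at least $s$ null links from a collection specified in advance. Such a chain is exponentially unlikely to fall below the threshold.

**Theorem 2.** *Consider any family of hypotheses with witnesses of size at most $\ell$, in the independent model of Section 4. Let $s\ge2\ell$, $\varepsilon\in(0,1)$ and $K=11^{\ell-1}$.*

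1. *Procedure 1, which uses neither $s$ nor $F$, satisfies*
$$\mathrm{Pow}_s\ge F\Big(\frac{\varepsilon}{4K}\,c_s\Big)^{\ell}-\varepsilon^s.$$
2. *Every $s$-valid procedure satisfies*
$$\mathrm{Pow}_s\le\alpha+\varepsilon+\ell\,F\Big(\frac{2\ell K}{\varepsilon^2}\,c_s\Big).$$

*Proof.* By Lemma 1, $c_s/K\le c_{2s}$ and $c_{s-\ell}\le Kc_s$. The second part now follows from Proposition 1.

For the first part, let $u=\varepsilon c_s/(4K)$. A false hypothesis has a witness in $T$, and all $p$-values of this witness are below $u$ with probability at least $F(u)^\ell$. The hypothesis is then rejected unless $\hat c<u$. By Proposition 2 with $x=\varepsilon/4$, the latter event has probability at most $\varepsilon^s$. □

Thus Procedure 1 succeeds when the non-null $p$-values lie well below $c_s$, and every procedure fails at some configuration when they lie well above it. For normal statistics the gap between these two regimes is a bounded additive term. Let $\Phi$ be the standard normal distribution function and $z(u)=\Phi^{-1}(1-u)$.

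**Corollary 1.** *In Theorem 2, let the $p$-values be one-sided and based on normal statistics with unit variance, with mean $\mu\ge0$ on $T$ and mean zero elsewhere. Put*

$$\mu_s=\sqrt{2\log(1/c_s)},\qquad \Delta=\sqrt{2\log(8\ell K/\varepsilon^2)}+z\big(\varepsilon/(2\ell)\big)+2.$$

*If $\mu\ge\mu_s+\Delta$, Procedure 1 has $\mathrm{Pow}_s\ge1-\varepsilon$. If $\mu\le\mu_s-\Delta$, every $s$-valid procedure has $\mathrm{Pow}_s\le\alpha+\varepsilon$.*

The proof is in Section A.5. Usually $\mu^2$ is proportional to the sample size. Along any sequence of problems with bounded $\ell$ and $c_s\to0$, Procedure 1 then needs only $1+o(1)$ times the sample size of the best possible procedure, for any fixed target power in $(\alpha,1)$.

**Example 4.** Return to Example 1, with $a\le b$ and $4\le s\le m$, and let

$$c^*=\min\Big\{\frac{\alpha}{sb},\ \sqrt{\frac{\alpha}{mab}}\Big\}.$$

We claim that $c^*/3\le c_s\le c^*$ for each of the three families.

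For the left inequality, cover $\mathcal G_B$ by all relevant single links at the mediators touched by $B$, and by all witnesses at the other mediators. This gives $\Lambda_B(c)\le2sbc+mabc^2$, which is at most $\alpha$ at $c=c^*/3$.

For the right inequality, first let $B$ contain one exposure link at each of $s$ mediators. Then $|\partial B|=sb$, so $sbc_s\le\alpha$. In particular $bc_s\le1$, so $\nu\equiv c_s^2$ is feasible in (3) for $B=\emptyset$. Hence $mabc_s^2\le\alpha$.

Up to an additive constant, deciding whether there is any mediation therefore requires the same worst-case signal strength as testing all $mab$ triples. For $a=b=1$, the threshold (1) is optimal among all procedures in the sense of Theorem 2, at a level of order $\min\{\alpha/s,\sqrt{\alpha/m}\}$. □

## 6 Dependent $p$-values

Suppose now that each hypothesis is a pure union, so that $\mathcal W_i=\{W_i\}$. The count $N$ can then be replaced by one that is easy to compute. Let

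$$\Sigma(A)=\{e: e\in W_i\text{ and }W_i\setminus\{e\}\subseteq A\text{ for some }i\},\qquad \bar N(A)=|\Sigma(A)|,$$

and define

$$\tilde c=\max\{c\in[0,\alpha/\ell]: c\,\bar N(\Omega(c))\le\alpha/\ell\}.$$

**Theorem 3.** *Let each hypothesis have a single witness. Suppose that $E$ is partitioned into blocks whose vectors of $p$-values are mutually independent, and that no witness has two links in the same block. Dependence within blocks is arbitrary. Then rejecting $R(\Omega(\tilde c))$ controls the FWER at level $\alpha$. Moreover, if $s\ge\ell$ and $|T|\le s$, then*

$$\Pr(\tilde c<x\,c_s/\ell^2)\le6x\qquad\text{for all }x>0.$$

The proof is in Section A.6. It computes a threshold for each block with that block masked, a device also used for FDR control by Nguyen and Fithian (2025).

Independence is a special case of this model, so the bound in part 2 of Theorem 2 still applies. For union hypotheses, dependence within blocks therefore costs at most a constant factor in the optimal level, regardless of the number of blocks. For the triples in Example 1, one block can hold all exposure–mediator $p$-values and another all mediator–outcome $p$-values.

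## 7 Discussion

We have shown that the rule $c\,|S(c)|\le\alpha$ is one case of a rule that applies to all unions and intersections of hypotheses. Under independence and for bounded witness size, one common threshold attains the minimax level up to a constant, and adaptation to the number of signals is included in that constant.

The result has limits. Our optimality concerns worst-case power at a common signal strength. Weighted procedures can do better at particular configurations, or when some links are known to be stronger than others. The constants are not sharp. The factor $K$ is exponential in $\ell$, although it enters only when $c_{2s}$ is compared with $c_{s-\ell}$. Propositions 1 and 2 themselves lose only a factor of order $\ell$.

Computing $N$ can be hard. For unions indexed by the edges of a graph on $E$, the number $|E|-N(E)$ is the domination number of the graph. Any upper bound on $N$ preserves validity, and for union hypotheses $\bar N$ is within a factor $3\ell$ of $N$. For hypotheses with several witnesses, we do not know a general procedure that is both efficient and near-optimal, nor whether the level $c_s$ remains attainable under dependence within blocks.

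## A Technical details

### A.1 Proof of Theorem 1

Condition on the non-null $p$-values. By the randomized probability integral transform, each null link has a uniform variable $U_e\le p_e$, and the pairs $(U_e,p_e)$ are independent. Almost surely the $U_e$ are distinct and positive. We reveal the pair $(U_e,p_e)$ at time $U_e$ and work with the resulting filtration.

Let $\Omega_t(c)$ consist of the links of $\Omega(c)$ that are non-null or have $U_e\le t$. Define

$$\gamma_t=\max\{c\in[0,\alpha]:c\,N(\Omega_t(c))\le\alpha\},\qquad A_t=\Omega_t(\gamma_t).$$

These processes are adapted and right-continuous, and change only at the times $U_e$. Since $N$ is nondecreasing, $\gamma_t$ is nonincreasing and $\gamma_t\ge\hat c$. It follows that

$$A_{U_e}\subseteq A_{U_e-}\cup\{e\}. \tag{4}$$

Let $J_t$ be the set of null links in $\partial A_t$ with $U_e>t$. Define the stopping times

$$\tau=\min\{U_e:e\in J_{U_e-}\},\qquad \sigma=\inf\{t:t\ge\gamma_t\},$$

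where $\min\emptyset=\infty$. Note that $0<\hat c\le\sigma\le\alpha$.

*An error implies $\tau<\sigma$.* Let $i\in R(\Omega(\hat c))\setminus R(T)$. Since $A_0\subseteq T$, we have $i\notin R(A_0)$. Let $t^*$ be the largest $U_e$ among the null links of $\Omega(\hat c)$. Then $t^*<\hat c$ and $A_{t^*}\supseteq\Omega(\hat c)$, so $i\in R(A_{t^*})$. Hence $i$ enters $R(A_t)$ at some time $U_e\le t^*$. By (4), $e\in\partial A_{U_e-}$. Therefore $\tau\le t^*<\sigma$.

*The event $\tau\le\sigma$ has probability at most $\alpha$.* Each unrevealed $U_e$ has hazard $1/(1-t)$. Until it occurs, $\tau$ therefore has intensity $\lambda_t=|J_{t-}|/(1-t)$, and

$$Y_t=\mathbf 1[\tau>t]\exp\Big(\int_0^t\lambda_u\,du\Big),\qquad 0\le t\le\alpha,$$

is a bounded martingale with mean one.

For $t\le t'<\sigma$ we have $\gamma_t\ge\gamma_{t'}>t'$. Thus $\gamma_t\ge\sigma$ for $t<\sigma$, and $|J_t|\le N(A_t)\le\alpha/\sigma$. With $k=\lfloor\alpha/\sigma\rfloor$, Bernoulli's inequality gives

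$$\exp\Big(\int_0^\sigma\lambda_u\,du\Big)\le(1-\sigma)^{-k}\le(1-k\sigma)^{-1}\le(1-\alpha)^{-1}.$$

By optional stopping, $1=\mathrm EY_\sigma\le\Pr(\tau>\sigma)/(1-\alpha)$, as required. □

### A.2 Proof of Lemma 1

If $e\in\partial B$, then $\{e\}\in\mathcal G_B$, so every cover has $g(\{e\})\ge1$. This gives $\Lambda_B(c)\ge c|\partial B|$. All sets in (2) have between $1$ and $\ell$ elements, so

$$x^\ell\Lambda_B(c)\le\Lambda_B(xc)\le x\Lambda_B(c),\qquad x\in(0,1].$$

This proves part 1. It also shows that $\Lambda_B$ is continuous and tends to zero at zero, so $c_s$ is well defined.

Removing one link from an inclusion-minimal witness of some hypothesis gives a set $B$ with $|B|<\ell$ and $\partial B\ne\emptyset$. Hence $c_s\le\alpha<1$, and part 2 follows by continuity.

For part 3, put $q=c_{2s}$ and $k=s-\ell$. Choose $B$ with $|B|\le2s$ and $\Lambda_B(q)=\alpha$, and let $\nu$ be optimal in (3). If $|B|\le k$, set $B'=B$. Otherwise let $B'$ be a uniformly random $k$-subset of $B$.

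Write each $G\in\mathcal G_B$ as $W_G\setminus B$, where $W_G$ is a witness of a hypothesis outside $R(B)$. Call $G$ *retained* if $W_G\cap B\subseteq B'$. The set $W_G\cap B$ has $j\le\ell-1$ elements, and $k\ge\max(\ell,s/2)$. In the random case, $G$ is therefore retained with probability

$$\binom kj\Big/\binom{|B|}j\ \ge\ \Big(\frac{k}{\mathrm e\,|B|}\Big)^j\ \ge\ (4\mathrm e)^{-j}\ \ge\ 1/K.$$

Since $R(B')\subseteq R(B)$, a retained $G$ belongs to $\mathcal G_{B'}$. The restriction of $\nu$ to retained sets is thus feasible in (3) for $B'$. For some choice of $B'$ we obtain $\Lambda_{B'}(q)\ge\alpha/K$. Finally, $q\le c_k$, so part 1 gives

$$\alpha/K\le\Lambda_{B'}(q)\le(q/c_k)\,\Lambda_{B'}(c_k)\le\alpha q/c_k.$$

Hence $c_k\le Kq$. □

### A.3 Proof of Proposition 1

Put $q=c_{s-\ell}$ and $u=2\ell q/\varepsilon^2$. We may assume $u<1$, since otherwise the bound is trivial. Choose $B$ with $|B|\le s-\ell$ and $\Lambda_B(q)=\alpha$. Dividing an optimal solution of (3) by $\alpha$ gives a probability distribution $\pi$ on $\mathcal G_B$ with

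$$\pi(G\supseteq D)\le q^{|D|}/\alpha\qquad\text{for all }D\ne\emptyset. \tag{5}$$

Let $f$ be the density of $F$. Define $\tilde f=F(u)/u$ on $(0,u)$ and $\tilde f=f$ on $[u,1]$. Then $\tilde f$ is a density at total variation distance at most $F(u)$ from $f$. Since $f$ is nonincreasing, $\tilde f\le1/u$, and so $\int\tilde f^2\le1/u$.

Let $Q$ be the law obtained by drawing $G$ from $\pi$ and then generating independent $p$-values with density $f$ on $B$, density $\tilde f$ on $G$, and uniform density elsewhere. Its likelihood ratio with respect to $\Pr_B$ is

$$L=\sum_G\pi(G)\prod_{e\in G}\tilde f(p_e).$$

For independent draws $G,G'$ from $\pi$, we obtain from (5)

$$\mathrm E_BL^2\le\mathrm E\,u^{-|G\cap G'|}\le1+\mathrm E\sum_{\emptyset\ne D\subseteq G}u^{-|D|}\,\pi(G'\supseteq D)\le1+\frac{(1+q/u)^\ell-1}{\alpha}\le1+\frac{\varepsilon^2}\alpha.$$

The last step uses $\ell q/u=\varepsilon^2/2$ and $\mathrm e^y-1\le2y$ for $0\le y\le1/2$.

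Let $\varphi\in[0,1]$ be the conditional probability, given the $p$-values, that the procedure rejects some hypothesis outside $R(B)$. By $s$-validity, $\mathrm E_B\varphi\le\alpha$. The Cauchy–Schwarz inequality gives

$$\mathrm E_Q\varphi=\mathrm E_B\varphi+\mathrm E_B\{\varphi(L-1)\}\le\alpha+\sqrt{\alpha\cdot\varepsilon^2/\alpha}=\alpha+\varepsilon.$$

Replacing $\tilde f$ by $f$ on the at most $\ell$ links of $G$ changes this expectation by at most $\ell F(u)$. Hence some $G\in\mathcal G_B$ satisfies

$$\mathrm E_{B\cup G}\,\varphi\le\alpha+\varepsilon+\ell F(u).$$

The configuration $B\cup G$ has at most $s$ links, and it refutes a hypothesis outside $R(B)$. The probability of rejecting that hypothesis is at most $\mathrm E_{B\cup G}\,\varphi$. □

### A.4 Proof of Proposition 2

Put $q=c_{2s}$, $c=xq$ and $Z=\Omega(c)\setminus T$. For each $A\subseteq E$ with $|A|\le2s$, fix a cover $g_A$ of $\mathcal G_A$ with $\sum_Dg_A(D)q^{|D|}\le\alpha$. For nonempty $D\subseteq E\setminus A$, define the deterministic weight

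$$w_A(D)=\frac1{1-x}\Big\{g_A(D)+\frac c\alpha\sum_{e\notin D}g_A(D\cup\{e\})\Big\}.$$

We first establish two properties of these weights. The first is

$$\sum_{D\ne\emptyset}w_A(D)\,(q/2)^{|D|}\le1. \tag{6}$$

The first term in braces contributes at most $\alpha/2$. Since $k2^{1-k}\le1$ for $k\ge2$, the second contributes

$$\frac c\alpha\sum_{|D'|\ge2}|D'|\,g_A(D')\,(q/2)^{|D'|-1}\le\frac c\alpha\cdot\frac\alpha q=x.$$

As $x\le1/4$, we have $\alpha/2+x\le1-x$, which proves (6).

The second property is

$$\sum_{\emptyset\ne D\subseteq B\setminus A}w_A(D)\ge1\qquad\text{whenever }B\supseteq A\text{ and }|\partial B|>\alpha/c. \tag{7}$$

To see this, let $e\in\partial B$. Some hypothesis outside $R(B)$ has a witness $W\subseteq B\cup\{e\}$. This hypothesis is also outside $R(A)$, so $W\setminus A\in\mathcal G_A$. The covering condition gives

$$1\le g_A(\{e\})+\sum_{\emptyset\ne D\subseteq B\setminus A}\big\{g_A(D)+g_A(D\cup\{e\})\big\}.$$

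Average this inequality over $e\in\partial B$, using $1/|\partial B|<c/\alpha$. Since $\sum_eg_A(\{e\})\le\alpha/q$, the first term contributes at most $x$. The remaining terms contribute at most $1-x$ times the left-hand side of (7). This proves (7).

Now fix $C\subseteq T$. A *chain* is a sequence $D_1,\dots,D_k$ of disjoint nonempty subsets of $E\setminus T$ such that

$$\sum_{j<k}|D_j|<s\le\sum_{j\le k}|D_j|.$$

Its *size* is $\sum_{j\le k}|D_j|$, and its *$C$-weight* is

$$\prod_{j=1}^kw_{C\cup D_1\cup\dots\cup D_{j-1}}(D_j).$$

Every subscript has fewer than $2s$ elements, so the weight is well defined. Let $X_C$ be the total $C$-weight of the chains contained in $Z$.

Applying (6) by backward induction over initial segments of chains, we find

$$\sum_{\text{chains}}(C\text{-weight})\,(q/2)^{\text{size}}\le1.$$

By independence, a given chain is contained in $Z$ with probability at most

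$$c^{\text{size}}=(2x)^{\text{size}}(q/2)^{\text{size}}\le(2x)^s(q/2)^{\text{size}}.$$

Therefore $\mathrm EX_C\le(2x)^s$.

Finally, suppose that $\hat c<c$. Since $c\le\alpha$, there is a set $B\subseteq\Omega(c)$ with $|\partial B|>\alpha/c$. Take $C=B\cap T$, so that $B\setminus C\subseteq Z$. By (7), any initial segment that lies in $B$ and has size less than $s$ has one-step extensions in $B$ whose weights sum to at least one. Backward induction shows that the chains contained in $B$ have total $C$-weight at least one. Thus $X_C\ge1$.

There are at most $2^s$ choices of $C$, so

$$\Pr(\hat c<c)\le\sum_{C\subseteq T}\mathrm EX_C\le2^s(2x)^s=(4x)^s.\qquad\square$$

### A.5 Proof of Corollary 1

Here $F(u)=\Phi(\mu-z(u))$, which has a nonincreasing density. Write $\rho(u)=\sqrt{2\log(1/u)}$ for $u\in(0,1]$. For $t\ge0$,

$$\mathrm e^{-(t+2)^2/2}\le1-\Phi(t)\le\mathrm e^{-t^2/2},$$

where the lower bound follows by integrating the normal density over $[t,t+1]$. Consequently,

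$$\rho(u)-2\le\max\{z(u),0\}\le\rho(u).$$

We also have $|\rho(u)-\rho(v)|\le\sqrt{2|\log(u/v)|}$. We apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$, and put $z_0=z(\varepsilon/(2\ell))>0$.

If $\mu\ge\mu_s+\Delta$, then $\mu\ge z(u)+z_0$ for $u=\varepsilon c_s/(8K)$. Thus $F(u)\ge1-\varepsilon/(2\ell)$, and Procedure 1 has power at least $1-\varepsilon/2-(\varepsilon/2)^s\ge1-\varepsilon$.

If $\mu\le\mu_s-\Delta$, then $0\le\mu\le\max\{z(v),0\}-z_0$ for $v=\min\{1,8\ell Kc_s/\varepsilon^2\}$. This forces $z(v)>0$ and $F(v)\le\varepsilon/(2\ell)$. Every $s$-valid procedure then has power at most $\alpha+\varepsilon$. □

### A.6 Proof of Theorem 3

*Error control.* Let $E_1,\dots,E_d$ be the blocks, and define

$$\gamma_k=\max\{c\in[0,\alpha/\ell]:c\,\bar N(\Omega(c)\setminus E_k)\le\alpha/\ell\},\qquad J_k=E_k\cap\Sigma(\Omega(\gamma_k)\setminus E_k).$$

Both are independent of the $p$-values in $E_k$, and $\gamma_k\ge\tilde c$. A falsely rejected hypothesis has a null link $e$ in some block $E_k$, and its other links lie in $\Omega(\tilde c)\setminus E_k$. Then $e\in J_k$ and $p_e<\gamma_k$. The FWER is therefore at most $\mathrm E\sum_k\gamma_k|J_k|$.

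We bound this sum for each realization. Relabel the blocks so that $\gamma_1\ge\gamma_2\ge\cdots$. For $e\in J_k$, choose a witness $W\ni e$ with $W\setminus\{e\}\subseteq\Omega(\gamma_k)\setminus E_k$. There is an index $j\le\min(k,\ell)$ such that $W\setminus\{e\}$ misses $E_j$. If $k\le\ell$, we can take $j=k$. Otherwise such an index exists because $W\setminus\{e\}$ meets at most $\ell-1$ blocks.

For this $j$, we have $\gamma_k\le\gamma_j$ and $e\in\Sigma(\Omega(\gamma_j)\setminus E_j)$. The sets $J_k$ are disjoint, so

$$\sum_k\gamma_k|J_k|\le\sum_{j\le\min(\ell,d)}\gamma_j\,\bar N(\Omega(\gamma_j)\setminus E_j)\le\alpha.$$

*Comparison of the counts.* Clearly $N\le\bar N$. Form $B\subseteq A$ by deleting each link of $A$ independently with probability $1/\ell$. A link $e\in\Sigma(A)$ belongs to $\partial B$ with probability at least $\ell^{-1}(1-1/\ell)^{\ell-1}\ge1/(3\ell)$. Hence $\bar N\le3\ell N$. By Lemma 1, $\bar N(T)\le3\ell\alpha/c_s$.

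*Size of the threshold.* We may assume $x\le1/6$. Put $y=x/\ell^2$, $c=yc_s\le\alpha/\ell$ and $Z=\Omega(c)\setminus T$. Let $g$ be an optimal cover of $\mathcal G_T$ at $c_s$, and set

$$Y_1=\sum_Dg(D)\mathbf 1[D\subseteq Z],\qquad Y_2=\sum_Dg(D)\sum_{e\in D}\mathbf 1[D\setminus\{e\}\subseteq Z].$$

Each $D$ with $g(D)>0$ is a subset of a witness, so its links lie in distinct blocks. Since $ky^k\le y$ for $k\ge1$, we obtain $\mathrm EY_1\le y\alpha$ and $\mathrm E(cY_2)\le y\alpha$.

Suppose that $Y_1<1/2$. Then no member of $\mathcal G_T$ lies in $Z$, so every non-null link of $\Sigma(\Omega(c))$ belongs to $\Sigma(T)$.

A null link $e\in\Sigma(\Omega(c))$ belongs to some $G\in\mathcal G_T$ with $G\setminus\{e\}\subseteq Z$. The subsets of $G$ that omit $e$ have total $g$-weight at most $Y_1$. Those containing $e$ therefore have total weight at least $1/2$, and there are at most $2Y_2$ such null links. It follows that

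$$c\,\bar N(\Omega(c))\le c\,\bar N(T)+2cY_2\le\frac\alpha{2\ell}+2cY_2.$$

Thus $\tilde c<c$ requires $Y_1\ge1/2$ or $cY_2>\alpha/(4\ell)$. By Markov's inequality, this has probability at most $2y\alpha+4\ell y\le6x$. □
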